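# Exact Convergence Rates for Gradient-based Cooperative Control of Linear Parameter Varying Vehicles with Noisy Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Datar, Mendez Gonzalez and Werner gave a linear matrix inequality (LMI) that guarantees exponential convergence for any number of linear parameter varying (LPV) vehicles driven by a noisy gradient. This paper replaces their sufficient condition by a necessary and sufficient one. The new condition involves a single vehicle, a rational Zames–Falb multiplier and a maximum of finitely many quadratic forms. It is feasible at a rate $\alpha>0$ exactly when $\alpha$ is below the worst-case rate over all network sizes, strongly convex functions, schedules and multiplicative noise signals. For observable vehicles and any positive noise level, every larger rate is violated by a trajectory of a finite network. For quasi-LPV formations with local noise on graphs of polynomial growth, we also obtain a region of attraction whose radius per vehicle does not depend on the network size. An example shows that the earlier LMI can fail at every positive rate and multiplier order while the new condition is feasible.

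## 1. Introduction

In formation control and cooperative source-seeking, each vehicle is pushed along one block of the gradient of a common potential. The potential depends on an unknown field and an uncertain communication graph, and its gradient is measured with errors. A useful convergence guarantee should hold for all of these uncertainties and for any number of vehicles.

Datar, Mendez Gonzalez and Werner (2023), abbreviated DMW below, obtain such a guarantee from exponential integral quadratic constraints ($\alpha$-IQCs). Their main result (Theorem 6, with Lemma 7) is an LMI for one LPV vehicle. It certifies a rate $\alpha$ for every network size, every smooth strongly convex potential, independent schedules and relative noise of level $\delta$. The condition is only sufficient, and their numerical study leaves open how conservative it is when $\delta>0$.

Related sufficient conditions are given by Lessard et al. (2016) and Gannot (2022) for inexact gradient methods, and by Miller et al. (2025) for switched algorithms. The closest converse results concern noise-free, time-invariant systems in discrete time. Kharitenko and Scherer (2024) show that the Zames–Falb (ZF) stability test is exact if arbitrarily many copies of the plant are allowed, and Kharitenko (2026) shows that it is not exact for a single copy. Pokutta and Stellato (2026) determine the worst-case rate of Nesterov's method over all dimensions by means of self-similar trajectories. These exactness proofs decompose signals into frequencies, which is not possible for vehicles with arbitrarily varying parameters. For linear differential inclusions without a nonlinearity in the loop, maxima of quadratic forms are used by Goebel et al. (2006). Non-conservative conditions are obtained by Hu and Blanchini (2010) for stability and by Hirata and Hespanha (2010) for induced gains. We know of no exact rate characterization for gradient-coupled LPV systems.

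The contributions are the following.

1. The main theorem of DMW is strengthened to an equivalence over the same class of vehicles, potentials and noise (Theorem 4).
2. For $\delta>0$ and observable vehicles, convergence of each individual output trajectory already implies that a certificate exists. It therefore implies a bound that is uniform in the network size (Theorem 4(c)).
3. For quasi-LPV formations with local noise on graphs of polynomial growth, the admissible initial error per vehicle is improved from order $N^{-1/2}$ to order one (Theorem 8).
4. A family of vehicles is given for which the DMW condition certifies no positive rate, while the new condition is feasible (Proposition 9).

### Notation

The Euclidean and spectral norms are written $|\cdot|$, and the $\mathcal L_2$ norm is written $\|\cdot\|$. Signals on $[0,\infty)$ are extended by zero, and $x_+=\max\{x,0\}$. The class $\mathcal S(m,L)$ consists of the $m$-strongly convex functions with $L$-Lipschitz gradient. We fix $0<m<L$ and put $\ell=L-m$. As in DMW, $X_{(d)}=X\otimes I_d$ and $\hat X(\rho)=\operatorname{blkdiag}(X(\rho_1),\dots,X(\rho_N))$. The space of continuous functions vanishing at infinity is $C_0(\mathbb R)$. Constants implied by $\lesssim$ and $O(\cdot)$ do not depend on the network size, the potential, the schedule or the signals.

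## 2. Problem Setup

A vehicle, together with its local controller, is described by matrices $A(\rho),B(\rho),C(\rho)$ that are continuous on a compact set $\mathcal P\subset\mathbb R^{n_\rho}$. It has $d$ inputs and $d$ outputs. These are the matrices $A_G,B_G,C_G$ of DMW, whose particular block structure is not needed. A network of $N$ vehicles obeys

$$
\dot\eta=\hat A(\rho)\eta+\hat B(\rho)(u+e),\qquad y=\hat C(\rho)\eta, \tag{1}
$$

$$
u=\nabla f(y),\qquad |e(t)|\le\delta|u(t)|. \tag{2}
$$

Here $f\in\mathcal S(m,L)$ is defined on $\mathbb R^{Nd}$ and $\delta\ge0$. The noise $e$ and the schedule $\rho:[0,\infty)\to\mathcal P^N$ are measurable, and $\eta(0)$ is arbitrary.

**Assumption 1.** For each $y_*\in\mathbb R^d$ there is $\eta_*$ with $A(\rho)\eta_*=0$ and $C(\rho)\eta_*=y_*$ for all $\rho\in\mathcal P$.

This is the equilibrium assumption of DMW. It lets us translate the minimizer of $f$ and the corresponding equilibrium to the origin. From now on, $\eta$ and $y$ denote deviations and every $f$ has minimizer $0$.

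**Definition 1.** Let $\mathcal T(L,\delta)$ be the set of solutions of (1), (2) for all $N$, $f$, $\rho$, $e$ and $\eta(0)$. It is *$(\kappa,\beta)$-stable* if all its elements satisfy $|\eta(t)|\le\kappa e^{-\beta t}|\eta(0)|$ for $t\ge0$. The *worst-case rate* $\alpha_*$ is the supremum of those $\beta$ for which this holds with some $\kappa$.

**Definition 2.** The vehicle is *observable* if no nonzero subspace of $\bigcap_\rho\ker C(\rho)$ is invariant under all $A(\rho)$.

Observability can always be arranged by factoring out the largest such subspace, which does not change the outputs.

**Problem 1.** Find a condition on a single vehicle that holds at $\alpha>0$ if and only if $\alpha<\alpha_*$.

Throughout we use

$$
v=u-my,\qquad z=Ly-u=\ell y-v,\qquad A_m=A+mBC,
$$

so that (1) reads $\dot\eta=\hat A_m\eta+\hat B(v+e)$.

## 3. Review of Supporting Results

The results of this section are variants of known facts. We include proofs because the precise forms and the uniformity in $N$ matter later.

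### 3.1 Zames–Falb $\alpha$-IQCs

Let $A_\nu,B_\nu$ be as in the Appendix. For row vectors $P_1,P_3$ of length $\nu$, put $\varphi_i(s)=P_ie^{A_\nu s}B_\nu$. Let $\mathbb P^\nu_\alpha$ be the set of $(H,P_1,P_3)$ such that $\varphi_1,\varphi_3\ge0$ on $[0,\infty)$ and

$$
H\ge\int_0^\infty(\varphi_1+e^{-2\alpha s}\varphi_3)\,ds,\qquad
H\ge\int_0^\infty(e^{-2\alpha s}\varphi_1+\varphi_3)\,ds. \tag{3}
$$

DMW impose the stronger condition $H\ge\int(\varphi_1+\varphi_3)$; see also Freeman (2018). The pair (3) is the continuous-time counterpart of the constraints of Michalowsky et al. (2021).

With $A_\nu^\alpha=A_\nu-2\alpha I$, apply the filters

$$
\dot\zeta_z=A_\nu^\alpha\zeta_z+B_\nu z,\qquad \dot\zeta_v=A_\nu^\alpha\zeta_v+B_\nu v
$$

to every scalar component of $z$ and $v$. Suppressing Kronecker factors, define

$$
\sigma_{\rm ZF}=2\left(Hv^Tz-z^TP_1\zeta_v-v^TP_3\zeta_z\right).
$$

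A bar denotes multiplication by $e^{\alpha t}$. For $\bar v,\bar z\in\mathcal L_2$, the correlation

$$
R(s)=\int_{\mathbb R}\bar v(t)^T\bar z(t-s)\,dt
$$

belongs to $C_0(\mathbb R)$. If the filters start at zero, Fubini's theorem gives

$$
\int_0^\infty e^{2\alpha t}\sigma_{\rm ZF}\,dt=2\Big(HR(0)-\int_{\mathbb R}hR\,ds\Big), \tag{4}
$$

where $h(s)=e^{-\alpha s}\varphi_3(s)$ and $h(-s)=e^{-\alpha s}\varphi_1(s)$ for $s>0$. Condition (3) says that $\int he^{\pm\alpha s}ds\le H$.

For $R\in C_0(\mathbb R)$ define

$$
\Gamma(R)=\inf\{a+b:\ a,b\ge0,\ R(s)\le ae^{\alpha s}+be^{-\alpha s}\ \text{for all } s\},\qquad D(R)=\Gamma(R)-R(0).
$$

The functional $\Gamma$ is sublinear and $\Gamma(R)\le\sup|R|$. Hence $D$ is sublinear and continuous. Taking $s=0$ shows that $D\ge0$.

**Lemma 1.** Let $u=\nabla f(y)$ with $f\in\mathcal S(m,L)$ and $\bar y\in\mathcal L_2$. Then $D(R)=0$, and (4) is nonnegative for every element of $\mathbb P_\alpha^\nu$.

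*Proof.* The function $F(y)=f(y)-f(0)-\frac m2|y|^2$ is convex, with $\ell$-Lipschitz gradient $v$. It therefore satisfies

$$
F(y')\ge F(y)+v^T(y'-y)+\tfrac1{2\ell}|v'-v|^2
$$

for all $y,y'$ (see Taylor et al., 2017). With $a(y)=\ell F(y)-\frac12|v|^2$ and $b(y)=v^Tz-a(y)$, this becomes $v^Tz'\le a(y')+b(y)$. Setting $y=0$ or $y'=0$ shows that $a,b\ge0$. Along the signal,

$$
\bar v(t)^T\bar z(t-s)\le e^{\alpha s}e^{2\alpha(t-s)}a(y(t-s))+e^{-\alpha s}e^{2\alpha t}b(y(t)).
$$

Integration gives $R(s)\le a_0e^{\alpha s}+b_0e^{-\alpha s}$ with $a_0,b_0\ge0$ and $a_0+b_0=R(0)$. Thus $D(R)=0$ and $\int hR\le HR(0)$. $\square$

### 3.2 Perturbations of the network

Given vectors $u,e,u^\circ$ and $\delta'\ge0$, let $e^\circ$ be the projection of $u+e-u^\circ$ onto the ball of radius $\delta'|u^\circ|$ about $0$. Then

$$
u+e=u^\circ+e^\circ+n,\qquad |e^\circ|\le\delta'|u^\circ|,\qquad
|n|\le\big((1+\delta')|u-u^\circ|+|e|-\delta'|u|\big)_+ . \tag{5}
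$$

So a violation of (2) can be treated as an additive disturbance $\hat Bn$. Put $\Lambda=\max|A|+(1+\delta)L\max|B|\max|C|$. Part (i) of the next lemma is the argument of Datko (1972).

**Lemma 2.** Let $\mathcal T'=\mathcal T(L',\delta')$ with $m\le L'\le L$ and $0\le\delta'\le\delta$.

(i) Suppose $\alpha\ge0$ and $\int_0^\infty e^{2\alpha t}|\eta|^2dt\le c_1|\eta(0)|^2$ on $\mathcal T'$. Then $\mathcal T'$ is $(\kappa,\beta)$-stable with $\kappa^2=2(\Lambda+\alpha)c_1$ and $\beta=\alpha+1/(2c_1)$.

(ii) Suppose $\mathcal T'$ is $(\kappa,\beta)$-stable and $0\le\beta'<\beta$. There is $\kappa'$, depending only on $\kappa,\beta,\beta',\Lambda$, with the following property. If a disturbance $w$ is added to the state equation of a network in this class, then

$$
e^{\beta't}|\eta(t)|\le\kappa'\Big(|\eta(0)|+\int_0^te^{\beta's}|w(s)|\,ds\Big). \tag{6}
$$

In particular, $|w|\le\epsilon|\eta|$ implies $|\eta(t)|\le\kappa'e^{-(\beta'-\kappa'\epsilon)t}|\eta(0)|$.

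*Proof.* (i) Let $I(t)=\int_t^\infty|\bar\eta|^2$. The class is invariant under time shifts, so $I\le c_1|\bar\eta|^2=-c_1\dot I$. Hence $I(t)\le c_1e^{-t/c_1}|\eta(0)|^2$. Since $|\dot{\bar\eta}|\le(\Lambda+\alpha)|\bar\eta|$ and $\bar\eta\in\mathcal L_2$, we also have $|\bar\eta(t)|^2\le2(\Lambda+\alpha)I(t)$.

(ii) Along the disturbed solution, write $e=\Delta(t)u$ with $\Delta=eu^T/|u|^2$, and $\Delta=0$ where $u=0$. For this fixed $\Delta(\cdot)$, the undisturbed vector field is $\Lambda$-Lipschitz and its solutions belong to $\mathcal T'$. Choose $T>0$ with $\kappa e^{-\beta T}\le e^{-\beta'T}$. By Gronwall's inequality,

$$
|\eta(t)|\le\kappa e^{-\beta(t-t_0)}|\eta(t_0)|+e^{\Lambda T}\int_{t_0}^t|w|\,ds,\qquad t_0\le t\le t_0+T.
$$

Iteration gives (6) with $\kappa'=\kappa e^{(\Lambda+\beta')T}$. The last claim follows by applying Gronwall's inequality to (6). $\square$

### 3.3 Reachability and observability

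For finitely many modes, the following is due to Sun et al. (2002).

**Lemma 3.** Let $\mathcal R$ be the span of all states of $(A_m,B,C)$ that are reachable from $0$ under some schedule. It contains the range of every $B(\rho)$ and is invariant under every $A_m(\rho)$. All of $\mathcal R$ is reachable under one schedule of finite length. If the vehicle is observable, some schedule of finite length has a positive definite observability Gramian.

*Proof.* For a finite schedule $a$, let $\Phi_a$ be its transition matrix, $\mathcal R_a$ its reachable subspace and $\mathcal O_a$ the kernel of its observability Gramian. For $a$ followed by $b$,

$$
\mathcal R_{ab}=\Phi_b\mathcal R_a+\mathcal R_b,\qquad \mathcal O_{ab}=\mathcal O_a\cap\Phi_a^{-1}\mathcal O_b .
$$

Thus $\mathcal R=\sum_a\mathcal R_a$ and $\mathcal O=\bigcap_b\mathcal O_b$ are invariant under all transition matrices. Constant schedules show that both are invariant under every $A_m(\rho)$, that $\operatorname{range}B(\rho)\subset\mathcal R$, and that $\mathcal O\subset\ker C(\rho)$. In particular, $\mathcal O=\{0\}$ for an observable vehicle.

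If $b$ maximizes $\dim\mathcal R_b$, then $\Phi_b\mathcal R\subset\mathcal R_b$, so $\mathcal R_b=\mathcal R$. If $a$ minimizes $\dim\mathcal O_a$, then $\Phi_a\mathcal O_a\subset\mathcal O$, so $\mathcal O_a=\mathcal O$. $\square$

## 4. Main Analysis Results

For one vehicle, the state $\xi=(\eta,\zeta_z,\zeta_v)$ and the input $\omega=(v,e)$ satisfy $\dot\xi=\mathcal A(\rho)\xi+\mathcal B(\rho)\omega$, where

$$
\mathcal A=\begin{bmatrix}A_m&0&0\\ \ell (B_\nu)_{(d)}C&(A_\nu^\alpha)_{(d)}&0\\0&0&(A_\nu^\alpha)_{(d)}\end{bmatrix},\qquad
\mathcal B=\begin{bmatrix}B&B\\-(B_\nu)_{(d)}&0\\(B_\nu)_{(d)}&0\end{bmatrix}.
$$

Let $Q(\rho)$ be the symmetric matrix, in the variables $(\xi,\omega)$, of the quadratic form

$$
\sigma=\sigma_{\rm ZF}+\lambda(\delta^2|u|^2-|e|^2),\qquad u=v+mC(\rho)\eta,\quad z=\ell C(\rho)\eta-v .
$$

**Theorem 4.** Let Assumption 1 hold, and let $\delta\ge0$ and $\alpha>0$. The following statements are equivalent.

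**(a)** There exist integers $\nu,K\ge1$, a multiplier in $\mathbb P_\alpha^\nu$, scalars $\lambda\ge0$, $\epsilon>0$ and $\gamma_{jk}(\rho)\ge0$, and symmetric matrices $X_1,\dots,X_K$ with positive definite $(\eta,\zeta_z)$ principal blocks, such that for all $j$ and all $\rho\in\mathcal P$,

$$
\begin{bmatrix}
\mathcal A^TX_j+X_j\mathcal A+2\alpha X_j+\sum_k\gamma_{jk}(X_j-X_k)&X_j\mathcal B\\
\mathcal B^TX_j&0
\end{bmatrix}+Q\preceq-\epsilon I. \tag{7}
$$

**(b)** $\alpha<\alpha_*$, that is, $\mathcal T(L,\delta)$ is $(\kappa,\beta)$-stable for some $\kappa$ and some $\beta>\alpha$.

If $\delta>0$ and the vehicle is observable, they are also equivalent to:

**(c)** There is $\beta>\alpha$ such that each trajectory in $\mathcal T(L,\delta)$ satisfies $\sup_te^{\beta t}|y(t)|<\infty$.

In (a), each row of $(\gamma_{jk}(\rho))$ can be taken to have one nonzero entry, equal to an integer independent of $j$ and $\rho$. For a time-invariant vehicle one can take $K=1$.

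**Remark 1.** After the change of input from $u$ to $v$, the DMW condition is (7) with $K=1$, $\epsilon=0$, $X_1\succ0$ and the smaller multiplier set. Their proof shows that any rate it certifies is at most $\alpha_*$, whereas (7) certifies every positive rate below $\alpha_*$. If $\delta>0$ and the vehicle is observable, (c) shows more. For each $\beta>\max\{\alpha_*,0\}$, some finite network has a trajectory with $e^{\beta t}|y(t)|$ unbounded. The conclusion of their Theorem 6 is then false at rate $\beta$, so no other method can certify it.

**Remark 2.** For fixed $\alpha$ and $\gamma_{jk}$, (7) is an LMI. Suppose $\mathcal P$ is a polytope, $A$ and $C$ are affine, and $B$ is constant. Then $\mathcal A$ is affine and $\sigma$ is convex in $\rho$, so it suffices to check the vertices and interpolate $\gamma_{jk}$. In this case Theorem 4 gives a countable list of finite LMI problems, at least one of which is feasible exactly when $\alpha<\alpha_*$.

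**Remark 3.** Condition (a) also covers additive noise, which DMW list as future work. If $|e|\le\delta|u|+e_0$, then (5) and (6) give $|\eta(t)|\lesssim e^{-\alpha t}|\eta(0)|+e_0$.

The implication (b)$\Rightarrow$(c) is immediate. The others are proved in Sections 4.1–4.4.

### 4.1 Sufficiency

The matrices $X_j$ may be indefinite, so we use a homotopy in the manner of Megretski and Rantzer (1997).

*Proof of (a)$\Rightarrow$(b).* Start the filters at zero and let $V(\xi)=\sum_{i=1}^N\max_j\xi_i^TX_j\xi_i$. At almost every time, the derivative of each maximum equals the derivative of any form attaining it. For such an index $j$, we have $\xi_i^T(X_j-X_k)\xi_i\ge0$ for all $k$. Apply (7) to each vehicle, sum and integrate. With $\sigma$ summed over the vehicles and $c_0=\max_j|X_j|$,

$$
e^{2\alpha T}V(\xi(T))+\int_0^Te^{2\alpha t}\big(\sigma+\epsilon|\xi|^2\big)dt\le c_0|\eta(0)|^2. \tag{8}
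$$

Suppose $\bar\eta\in\mathcal L_2$. Then $\bar\xi\in\mathcal L_2$, so the first term tends to zero along a sequence $T\to\infty$. Lemma 1 and (2) now give $\|\bar\eta\|^2\le(c_0/\epsilon)|\eta(0)|^2$.

For $\theta\in[0,1]$ let $\mathcal T_\theta=\mathcal T(m+\theta\ell,\theta\delta)$. Call $\theta$ *good* if $\bar\eta\in\mathcal L_2$ for all trajectories in $\mathcal T_\theta$. By the preceding bound and Lemma 2(i), $\mathcal T_\theta$ is $(\kappa,\beta)$-stable for every good $\theta$, with $\kappa$ and $\beta>\alpha$ independent of $\theta$.

For $\theta=0$, the signals $v$, $e$ and $\zeta_v$ vanish. Then $V\ge0$ and $\sigma\ge0$, so (8) shows that $0$ is good.

Let $\theta$ be good, let $\theta<\theta'\le1$, and take a trajectory in $\mathcal T_{\theta'}$ with potential $f$. The function

$$
f^\circ=\tfrac m2|y|^2+\tfrac{\theta}{\theta'}\big(f-\tfrac m2|y|^2\big)
$$

belongs to $\mathcal S(m,m+\theta\ell)$, and $|\nabla f-\nabla f^\circ|\le(\theta'-\theta)\ell|y|$. Apply (5) with $u^\circ=\nabla f^\circ(y)$ and $\delta'=\theta\delta$. The trajectory becomes a disturbed trajectory of $\mathcal T_\theta$ with $|w|\lesssim(\theta'-\theta)|\eta|$. By Lemma 2(ii) with a fixed $\beta'\in(\alpha,\beta)$, the value $\theta'$ is good whenever $\theta'-\theta$ is below a positive constant independent of $\theta$. After finitely many steps, $1$ is good. $\square$

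### 4.2 Construction of worst-case networks

In this subsection and the next, assume that for some $\beta>\alpha$,

$$
\text{all solutions of }\dot\eta=A_m(\rho(t))\eta\text{ satisfy }|\eta(t)|\lesssim e^{-\beta t}|\eta(0)|. \tag{9}
$$

This follows from (b) by taking $f=\frac m2|y|^2$ and $e=0$.

A *test signal* at rate $\alpha$ consists of a network size, a schedule and arbitrary inputs $\bar v,\bar e\in\mathcal L_2$, together with

$$
\dot{\bar\eta}=(\hat A_m+\alpha I)\bar\eta+\hat B(\bar v+\bar e),\quad\bar\eta(0)=0,\quad
\bar y=\hat C\bar\eta,\quad\bar u=\bar v+m\bar y,\quad\bar z=\ell\bar y-\bar v. \tag{10}
$$

It need not satisfy (2). Let $R$ be its correlation and put

$$
\mathcal E=\|\bar v\|^2+\|\bar e\|^2,\qquad M=\delta^2\|\bar u\|^2-\|\bar e\|^2 .
$$

By (9), $\|\bar\eta\|^2+\sup|R|+|M|\lesssim\mathcal E$.

The next lemma turns these integral quantities into quantities that hold at every instant in a larger network. It places time-shifted copies of the signal, each with its own shifted schedule, on different vehicles. Averaging over cyclic shifts is used by Kharitenko and Scherer (2024) for time-invariant plants. Step 4 is a form of the argument of Brøndsted and Rockafellar (1965).

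**Lemma 5.** For every test signal and every $\epsilon>0$, there are a finite network, a periodic piecewise constant schedule, a function $f\in\mathcal S(m,L)$ and a solution $(\eta,y,u,e)$ of (1) with the following properties. For all $t\ge0$, the numbers $e^{\alpha t}|y(t)|$, $e^{\alpha t}|u(t)|$ and $e^{\alpha t}|e(t)|$ are within $\epsilon$ of the norms $\|\bar y\|$, $\|\bar u\|$ and $\|\bar e\|$ of the test signal, and

$$
e^{\alpha t}|u(t)-\nabla f(y(t))|\le\sqrt{D(R)}+\epsilon .
$$

*Proof. Step 1: regularization.* Approximate the schedule almost everywhere by piecewise constant schedules, and the inputs in $\mathcal L_2$ by smooth, compactly supported ones. The difference of the states solves an equation of the form (10) whose forcing tends to zero in $\mathcal L_2$, by dominated convergence. By (9), all signals converge in $\mathcal L_2$, and hence $R$ converges uniformly. We may therefore assume that $\rho$ is piecewise constant and that $\bar v,\bar e$ are smooth and supported in $(0,T_0)$.

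Fix $\epsilon_1>0$. Choose $a,b\ge0$ with $a+b\le\Gamma(R)+\epsilon_1$ and $R(s)\le ae^{\alpha s}+be^{-\alpha s}$.

*Step 2: periodic extension.* For $T>2T_0$, extend the schedule and the inputs periodically from $[0,T)$ to $\mathbb R$. Let $\Phi$ be the transition matrix of (10). For large $T$, its differential equation has the periodic solution

$$
\eta_T(t)=\bar\eta(t)+\Phi(t)(I-\Phi(T))^{-1}\bar\eta(T),\qquad 0\le t\le T.
$$

Denote the associated periodic signals by $y_T,u_T,e_T,v_T,z_T$. By (9), each differs from the original signal by a term that tends to zero in $\mathcal L_2[0,T]$.

Let $R_T(s)=\int_0^Tv_T(t)^Tz_T(t-s)\,dt$. For $|s|\le T/2$, only the values of $z_T$ on $[-T/2,T)$ enter. On $[-T/2,0)$ they repeat the values on $[T/2,T)$, whose $\mathcal L_2$ norm tends to zero. Thus $|R_T-R|\le\epsilon_1$ on $[-T/2,T/2]$ for large $T$. Also $R_T$ is bounded independently of $T$, while $\epsilon_1e^{\alpha T/2}\to\infty$. For large $T$ we therefore have

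$$
R_T(s)\le(a+\epsilon_1)e^{\alpha s}+(b+\epsilon_1)e^{-\alpha s}\qquad\text{for all }s\in\mathbb R .
$$

*Step 3: shifted copies.* Take $J$ copies of the network. Give copy $k$ the periodic schedule shifted by $kT/J$, and set

$$
\eta(t)=e^{-\alpha t}\sqrt{T/J}\,\big(\eta_T(t+kT/J)\big)_{k=0}^{J-1}.
$$

Define $y,u,e,v,z$ in the same way. These signals solve (1).

The number $e^{\alpha(t+t')}v(t)^Tz(t')$ is a Riemann sum for $R_T(t-t')$. Likewise $e^{2\alpha t}|y(t)|^2$ is a Riemann sum for $\int_0^T|y_T|^2$, and similarly for $u$ and $e$. All the periodic signals have bounded variation over a period, so the sums converge uniformly in $t,t'$ as $J\to\infty$.

Choosing first $T$ and then $J$ large gives the three claims about norms. With $a'=a+2\epsilon_1$ and $b'=b+2\epsilon_1$, it also gives

$$
v(t)^Tz(t')\le a'e^{-2\alpha t'}+b'e^{-2\alpha t},\qquad
v(t)^Tz(t)\ge(R(0)-2\epsilon_1)e^{-2\alpha t}. \tag{11}
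$$

*Step 4: the potential.* Define

$$
\chi(x)=\max\Big\{0,\ \sup_{t\ge0}\big(v(t)^Tx-b'e^{-2\alpha t}\big)\Big\}.
$$

This function is finite and convex, and it attains its minimum $0$ at $0$. By (11), $\chi(z(t))\le a'e^{-2\alpha t}$. Hence, for all $x$,

$$
\chi(x)\ge\chi(z(t))+v(t)^T(x-z(t))-(D(R)+7\epsilon_1)e^{-2\alpha t}. \tag{12}
$$

The Moreau envelope $\chi_1(x)=\min_{x'}\{\chi(x')+\frac12|x-x'|^2\}$ is convex, has a $1$-Lipschitz gradient and is minimized at $0$. Thus

$$
f(y)=\tfrac m2|y|^2+\ell^{-1}\chi_1(\ell y)
$$

belongs to $\mathcal S(m,L)$ and has minimizer $0$.

Fix $t$. The vector $v^\circ=\nabla\chi_1(\ell y(t))$ is a subgradient of $\chi$ at $z^\circ=\ell y(t)-v^\circ$, so $\chi(z)\ge\chi(z^\circ)+(v^{\circ})^T(z-z^\circ)$. Add (12) with $x=z^\circ$ and use $z-z^\circ=v^\circ-v$. This yields

$$
|\nabla f(y(t))-u(t)|^2=|v^\circ-v|^2\le(D(R)+7\epsilon_1)e^{-2\alpha t}.
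$$

Taking $\epsilon_1=\epsilon^2/7$ completes the proof. $\square$

**Lemma 6.** If (b) holds, there is $c>0$ such that every test signal satisfies

$$
\Psi(R,M):=D(R)+(-M)_+\ge c\,\mathcal E. \tag{13}
$$

*Proof.* Both $\sqrt{D(R)}$ and $(\|\bar e\|-\delta\|\bar u\|)_+$ are at most $\sqrt\Psi$. Apply (5) to the solution from Lemma 5, with $u^\circ=\nabla f(y)$ and $\delta'=\delta$. It becomes a disturbed trajectory of $\mathcal T(L,\delta)$ with $e^{\alpha t}|w(t)|\lesssim\sqrt\Psi+\epsilon$.

Use (6) with $\beta'\in(\alpha,\beta)$. Letting $t\to\infty$ and then $\epsilon\to0$ gives $\|\bar y\|\lesssim\sqrt\Psi$. Lemma 5 also gives $\|\bar u\|\le L\|\bar y\|+\sqrt\Psi$. Finally, $\|\bar e\|\le\delta\|\bar u\|+\sqrt\Psi$ and $\|\bar v\|\le\|\bar u\|+m\|\bar y\|$. Hence $\mathcal E\lesssim\Psi$. $\square$

### 4.3 Necessity

Lemma 6 and the following lemma prove (b)$\Rightarrow$(a). Step 1 is a lossless S-procedure in the spirit of Megretski and Treil (1993).

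**Lemma 7.** Conditions (9) and (13) imply (a), including the last two assertions of Theorem 4.

*Proof. Step 1: separation.* Let $\mathcal Z\subset C_0(\mathbb R)\times\mathbb R$ be the set of pairs $(R,M)$ of test signals with $\mathcal E=1$. It is convex, because two networks can be placed side by side with their signals scaled by $\sqrt\theta$ and $\sqrt{1-\theta}$. By (13), it is disjoint from the open convex set $\{\Psi<c\}$, which contains $0$.

By the Hahn–Banach theorem, some continuous linear functional is at least $c$ on $\mathcal Z$ and less than $c$ on $\{\Psi<c\}$. By homogeneity it is bounded above by $\Psi$. Using the Riesz theorem, write it as

$$
(R,M)\mapsto\int R\,d\mu-R(0)-\lambda M
$$

with a finite signed measure $\mu$. The upper bound gives $\lambda\ge0$ and $\int R\,d\mu\le\Gamma(R)$ on $C_0(\mathbb R)$.

Since $\Gamma(R)=0$ for $R\le0$, the measure $\mu$ is nonnegative. We have $\Gamma(R)\le1$ whenever $R(s)\le e^{\alpha s}$ for all $s$, and likewise for $e^{-\alpha s}$. Monotone convergence therefore gives $\int e^{\pm\alpha s}d\mu\le1$. Every test signal satisfies

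$$
R(0)-\int R\,d\mu+\lambda M\le-c\,\mathcal E. \tag{14}
$$

*Step 2: an absolutely continuous multiplier.* We use the invariance of the class of schedules under changes of time scale. Take a test signal with $\mathcal E=1$, and let $\frac12\le\theta\le1$. The schedule $\rho(\theta t)$ and the inputs $\sqrt\theta(\bar v,\bar e)(\theta t)$ define a second test signal with $\mathcal E=1$.

The function $\sqrt\theta\,\bar\eta(\theta t)$ solves the state equation of the second signal up to a forcing term of $\mathcal L_2$ norm $O(1-\theta)$. By (9), the second signal thus has correlation $R(\theta s)+O(1-\theta)$, uniformly in $s$, and its value of $M$ differs by $O(1-\theta)$. So there is $\theta_0<1$, independent of the signal, such that

$$
R(0)-\int R(\theta s)\,d\mu(s)+\lambda M\le-\tfrac c2\,\mathcal E\qquad\text{for }\theta_0\le\theta\le1 .
$$

Average over $\theta\in[\theta_0,1]$. This replaces $\mu$ by the average $\mu'$ of its images under $s\mapsto\theta s$. By Fubini's theorem, $\mu'$ vanishes on Lebesgue null sets not containing $0$. It therefore consists of an atom at $0$ and a density $h_0\ge0$. The convexity bound

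$$
e^{\pm\theta\alpha s}\le\tfrac{1+\theta}2e^{\pm\alpha s}+\tfrac{1-\theta}2e^{\mp\alpha s}
$$

shows that $\int e^{\pm\alpha s}d\mu'\le1$. With $H_0=1-\mu'(\{0\})$ we obtain

$$
\int h_0e^{\pm\alpha s}ds\le H_0,\qquad H_0R(0)-\int h_0R\,ds+\lambda M\le-\tfrac c2\,\mathcal E. \tag{15}
$$

*Step 3: a rational multiplier.* On $s>0$, the functions $e^{\alpha s}h_0(s)$ and $e^{\alpha s}h_0(-s)$ are nonnegative and integrable. By completeness of the Laguerre functions, their square roots are $\mathcal L_2$ limits of polynomials multiplied by $e^{-s/2}$. Squaring gives nonnegative kernels $\varphi_3$ and $\varphi_1$ of some order $\nu$ that approximate them within any $\epsilon_1>0$ in $\mathcal L_1$.

With $H=H_0+2\epsilon_1$, (3) holds. The left side of the second inequality in (15) changes by $O(\epsilon_1)\mathcal E$. Take $\epsilon_1$ small, multiply by two and rename $2\lambda$ as $\lambda$. By (4), the single-vehicle system

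$$
\dot{\bar\xi}=(\mathcal A(\rho)+\alpha I)\bar\xi+\mathcal B(\rho)\bar\omega \tag{16}
$$

then satisfies $\int_0^\infty\sigma(\bar\xi,\bar\omega)\,dt\le-\frac c2\|\bar\omega\|^2$ for $\bar\xi(0)=0$, all schedules and all $\bar\omega\in\mathcal L_2$.

*Step 4: finitely many quadratic forms.* By (9) and its triangular structure, (16) is exponentially stable uniformly in the schedule. Put $\sigma_\epsilon=\sigma+2\epsilon(|\bar\xi|^2+|\bar\omega|^2)$. For small $\epsilon>0$, we still have $\int\sigma_\epsilon\le-\frac c4\|\bar\omega\|^2$ when $\bar\xi(0)=0$.

For a fixed schedule, $\int\sigma_\epsilon$ is a bounded quadratic form in the initial state $\xi_0$ and the input, and it is uniformly negative definite in the input. Completing the square gives

$$
\sup_{\bar\omega\in\mathcal L_2}\int_0^\infty\sigma_\epsilon\,dt=\xi_0^TX[\rho]\,\xi_0 ,
$$

and the matrices $X[\rho]$ form a bounded set $\mathcal X$. If $\xi_0\ne0$ has $\zeta_v=0$, the input $\bar\omega=0$ gives $\sigma\ge0$ and thus $\int\sigma_\epsilon>0$. So every $X[\rho]$ has a positive definite $(\eta,\zeta_z)$ block.

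For $0<\tau\le1$, choose $X_1,\dots,X_K\in\mathcal X$ such that every element of $\mathcal X$ is within $\tau^2$ of one of them. Fix $j$ and $\rho_0\in\mathcal P$. Let $\rho'$ equal $\rho_0$ on $[0,\tau)$ and continue with a schedule that defines $X_j$. Choose $k$ with $|X[\rho']-X_k|\le\tau^2$. Applying a constant input $\omega_0$ on $[0,\tau)$ and the maximizing input afterwards shows that

$$
\xi_0^TX[\rho']\xi_0\ge\int_0^\tau\sigma_\epsilon\,dt+\bar\xi(\tau)^TX_j\bar\xi(\tau).
$$

Expand the right side to first order in $\tau$ and divide by $\tau$. With all system matrices evaluated at $\rho_0$,

$$
\begin{aligned}
&2\xi_0^TX_j\big((\mathcal A+\alpha I)\xi_0+\mathcal B\omega_0\big)+\tfrac1\tau\,\xi_0^T(X_j-X_k)\xi_0+\sigma(\xi_0,\omega_0)\\
&\qquad\le(c_2\tau-2\epsilon)\big(|\xi_0|^2+|\omega_0|^2\big).
\end{aligned}
$$

The constant $c_2$ depends only on $\alpha$, $\epsilon$ and bounds for $\mathcal X,\mathcal A,\mathcal B,Q$. In particular, it does not depend on $\tau$ or $K$. Choose $1/\tau$ to be an integer with $c_2\tau\le\epsilon$. Then (7) holds with $\gamma_{jk}(\rho_0)=1/\tau$ and all other entries of row $j$ equal to zero. For a time-invariant vehicle, $\mathcal X$ has one element, so $K=1$. $\square$

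### 4.4 From individual trajectories to a certificate

*Proof of (c)$\Rightarrow$(a).* Let $\delta>0$, let the vehicle be observable, and let $\beta$ be as in (c).

*Step 1: condition (9).* Consider $\dot\eta=A_m(\rho)\eta$, whose solutions belong to $\mathcal T(L,\delta)$. Let $\mathcal U$ be the subspace of initial states for which $e^{\beta t}|y(t)|$ is bounded uniformly over all times and schedules. Every transition matrix maps $\mathcal U$ into itself, and hence onto itself. A state outside $\mathcal U$ therefore stays outside.

Suppose such a state exists. If a schedule has been constructed up to time $t_k$, it can be continued so that $e^{\beta t}|y(t)|>k$ at some $t\ge t_k$. Set $t_{k+1}=t+1$ and repeat. The resulting trajectory contradicts (c).

So $\mathcal U$ is the whole space, and by linearity $|y(t)|\lesssim e^{-\beta t}|\eta(0)|$. Appending the observing schedule of Lemma 3 at time $t$ gives (9).

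*Step 2: reduction.* By Lemma 7, it remains to prove (13). Restricting the vehicle to $\mathcal R$ leaves the test signals unchanged and preserves (9), (c) and observability. By Lemma 6, it suffices to prove (b) for the restricted vehicle. Fix $\alpha'\in(\alpha,\beta)$. Bars and test signals now refer to the rate $\alpha'$.

*Step 3: a gain bound.* We claim that every test signal with $D(R)=0$ satisfies

$$
\delta\|\bar u\|\le\|\bar e\|. \tag{17}
$$

Otherwise, apply Lemma 5 with small $\epsilon$, and then (5) with $u^\circ=\nabla f(y)$ and $\delta'=\delta$. The bound on $n$ in (5) vanishes for all $t$. With the noise $e^\circ$, the constructed solution is therefore an exact element of $\mathcal T(L,\delta)$. Lemma 5 also gives $L\|\bar y\|\ge\|\bar u\|>0$, so $e^{\alpha't}|y(t)|$ is bounded away from zero. This contradicts (c).

*Step 4: a uniform bound.* Let $\eta^\circ\in\mathcal T(L,\delta)$ have potential $f$, and let $T>0$. We construct a solution of (1) with $\eta(0)=0$ and $u=\nabla f(y)$, but with unrestricted $e$, in three consecutive phases.

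1. All vehicles use the reaching schedule of Lemma 3. Choose the total input $v+e$ of least $\mathcal L_2$ norm that steers the state to $\eta^\circ(0)$. This determines $y$, then $v=\nabla f(y)-my$, and then $e$. Over this phase, $\int|e|^2\lesssim|\eta^\circ(0)|^2$.
2. The solution follows $\eta^\circ$, with its schedule and noise, for time $T$.
3. The noise is zero. All vehicles use the observing schedule, followed by a constant one.

By (c), $e^{\beta t}|y(t)|$ is bounded in the third phase. The weighted solution is therefore a test signal, and $D(R)=0$ by Lemma 1. Now (17) gives

$$
\int_0^\infty e^{2\alpha't}\big(\delta^2|u|^2-|e|^2\big)dt\le0. \tag{18}
$$

On the observing interval, $y$ is the free response from $\eta^\circ(T)$ plus the response to $v$. Since $|v|\le\ell|y|$ and $m|y|\le|u|$, on that interval

$$
|\eta^\circ(T)|^2\lesssim\int(|y|^2+|v|^2)\,dt\lesssim\int|u|^2dt .
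$$

The integrand of (18) is nonnegative after the first phase, whose length is fixed. Hence $\delta^2e^{2\alpha'T}|\eta^\circ(T)|^2\lesssim|\eta^\circ(0)|^2$. Since $\delta>0$, this is (b) for the restricted vehicle. The proof of Theorem 4 is complete. $\square$

### 4.5 Extension to quasi-LPV formations

Consider the source-seeking potential of DMW. In the original coordinates it is

$$
f(y)=\tfrac12(y-r)^T\mathcal L_{(d)}(y-r)+\sum_{i\in\mathcal V_l}\psi(y_i).
$$

Here $\mathcal L$ is the Laplacian of a connected undirected graph, $r$ is the formation reference, $\mathcal V_l$ is the set of informed vehicles, and $\psi\in\mathcal S(m_\psi,L_\psi)$. Let $E$ be the diagonal indicator matrix of $\mathcal V_l$. As in their Lemma 1, we require

$$
mI\preceq\mathcal L+m_\psi E,\qquad\mathcal L+L_\psi E\preceq LI. \tag{19}
$$

**Assumption 2.** Noise and scheduling are local. That is, $|e_i|\le\delta|u_i|$ and $\rho_i=g_i(\eta_i)$, where $g_i$ is continuous and $g_i(\eta_i)\in\mathcal P$ whenever the deviation satisfies $|\eta_i|\le c$.

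**Theorem 8.** Let condition (a) hold. There are $\kappa',\vartheta>0$, depending only on the vehicle and on $m,L,\delta,\alpha$, with the following property. Let a formation satisfy (19) and Assumption 2, and put

$$
\Theta=\max_i\sum_je^{-2\vartheta\operatorname{dist}(i,j)} .
$$

If $\max_j|\eta_j(0)|<c/(\kappa'\sqrt\Theta)$, then

$$
\max_i|\eta_i(t)|\le\kappa'\sqrt\Theta\,e^{-\alpha t}\max_j|\eta_j(0)|\qquad\text{for all }t\ge0. \tag{20}
$$

*Proof.* We use spatial weights as in Combes and Thomas (1973). Suppose first that the schedule stays in $\mathcal P^N$. In deviation coordinates, $u=\mathcal L_{(d)}y+(\nabla\psi_j(y_j))_j$, where $\psi_j(x)=\psi(y_{j*}+x)-\nabla\psi(y_{j*})^Tx$ for $j\in\mathcal V_l$ and $\psi_j=0$ otherwise.

Fix $i$, and let $W$ be diagonal with entries $W_j=e^{-\vartheta\operatorname{dist}(i,j)}$. Multiply the signals of vehicle $j$ by $W_j$, and mark the result by a superscript $W$. The scaled signals solve (1), and $|e^W|\le\delta|u^W|$. By (19), the function

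$$
f^W(x)=\tfrac12x^T\mathcal L_{(d)}x+\sum_jW_j^2\,\psi_j(x_j/W_j)
$$

belongs to $\mathcal S(m,L)$, and its minimizer is $0$. Moreover,

$$
u^W-\nabla f^W(y^W)=(W\mathcal LW^{-1}-\mathcal L)_{(d)}\,y^W .
$$

By (19), every degree is at most $L$. The absolute row and column sums of $W\mathcal LW^{-1}-\mathcal L$, and hence its norm, are therefore at most $(e^\vartheta-1)L$.

By (5), $\eta^W$ is a disturbed trajectory of $\mathcal T(L,\delta)$ with $|w|\lesssim(e^\vartheta-1)|\eta^W|$. For small $\vartheta$, Theorem 4 and Lemma 2(ii) give $|\eta^W(t)|\le\kappa'e^{-\alpha t}|\eta^W(0)|$. Since $W_i=1$, this implies (20).

For a quasi-LPV trajectory, the argument applies up to the first time at which some $|\eta_i|$ equals $c$. The right side of (20) is less than $c$, so there is no such time. $\square$

For paths and cycles, $\Theta\le\coth\vartheta$. More generally, $\Theta$ is bounded independently of $N$ if the size of the graph balls is bounded by a fixed polynomial in the radius. Theorem 8 of DMW restricts the norm of the stacked initial state, so equal initial errors must be of order $N^{-1/2}$. Here they may be of order one, at the price of a noise bound for each vehicle.

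## 5. Example

We give a vehicle in the DMW architecture for which $K>1$ is necessary. Its tracking error is a variant of the switched system of Dayawansa and Martin (1999). Let $d=1$, $\mathcal P=[-\frac65,\frac65]$, $b=(1,0)^T$ and

$$
\begin{gathered}
\dot x=F(\rho)(x-bq),\qquad y=b^Tx,\qquad\dot q=p,\qquad\dot p=-p-k_p(u+e),\\
F(\rho)=\begin{bmatrix}-1&\rho-10\\ \rho+10&-1\end{bmatrix}.
\end{gathered}
$$

Assumption 1 holds with $x=by_*$, $q=y_*$ and $p=0$.

**Proposition 9.** Let $0<m<L$ and $0\le\delta<1$. For all sufficiently small $k_p>0$ we have $\alpha_*>0$, so (7) is feasible for $0<\alpha<\alpha_*$. The DMW condition is infeasible for every $\alpha>0$ and every multiplier order.

*Proof.* The tracking error $\tilde x=x-bq$ satisfies $\dot{\tilde x}=F\tilde x-bp$. For $p=0$, its polar coordinates $(\varrho,\phi)$ obey

$$
\tfrac d{dt}\log\varrho=-1+\rho\sin2\phi,\qquad\dot\phi=10+\rho\cos2\phi .
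$$

The inequality $\sqrt2|s|\le s^2+\frac12$ gives $\rho\sin2\phi\le0.85(1-\frac12\cos4\phi)$. Therefore

$$
\tfrac d{dt}\Big(\log\varrho+\tfrac{0.85}{80}\sin4\phi\Big)\le-1+0.85+0.051<0 .
$$

Thus $(\tilde x,p)$ is the state of a uniformly exponentially stable system, independent of $k_p$, with input $k_p(u+e)$.

In a network, put $s=q+p$. Then $\dot s=-k_p(u+e)$ and $y_i-s_i=b^T\tilde x_i-p_i$. With norms taken over any interval $[0,T]$,

$$
\|y-s\|+\|(\tilde x,p)\|\le c_3\big(|\eta(0)|+k_p\|u\|\big),
$$

where $c_3$ is an absolute constant. Since $|\nabla f(s)-u|\le L|y-s|$,

$$
\tfrac d{dt}f(s)\le-k_p\big((1-\delta)|u|^2-2L|y-s||u|\big).
$$

For $k_p\le(1-\delta)/(4Lc_3)$, integration gives

$$
\tfrac{1-\delta}2\|u\|^2\le\tfrac L{2k_p}|s(0)|^2+2Lc_3|\eta(0)|\,\|u\| .
$$

Hence $\|u\|\lesssim|\eta(0)|$. Together with $m|y|\le|u|$, this gives $\|\eta\|\lesssim|\eta(0)|$. Lemma 2(i) with $\alpha=0$ shows that $\alpha_*>0$.

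For the last claim we use the product criterion of Shorten and Narendra (2002). The matrix

$$
F(\tfrac65)F(-\tfrac65)=\begin{bmatrix}-76.44&20\\-20&-124.44\end{bmatrix}
$$

has the negative eigenvalues $-100.44\pm\sqrt{176}$. At $k_p=0$, the product $A_m(\frac65)A_m(-\frac65)$ has these eigenvalues together with $0$ and $1$. They are simple, so a negative real eigenvalue persists for small $k_p$.

Suppose the DMW condition holds for some $\alpha>0$. By their Lemma 7, it holds for one vehicle. Restrict it to $v=e=0$ and $\zeta_v=0$, where $\sigma\ge0$. This gives $Y\succ0$ with $G_\pm^TY+YG_\pm\prec0$, where $G_\pm$ is the $(\eta,\zeta_z)$ block of $\mathcal A(\pm\frac65)$.

By block triangularity, $G_+G_-\xi=-c_4\xi$ for some real $\xi\ne0$ and $c_4>0$. Put $\xi'=G_-\xi$. The inequality for $G_-$, evaluated at $\xi$, gives $\xi^TY\xi'<0$. The inequality for $G_+$, evaluated at $\xi'$, gives $-c_4\,\xi^TY\xi'<0$. This is a contradiction. $\square$

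## 6. Conclusions and Future Work

The worst-case rate of gradient-coupled LPV vehicles with multiplicative noise is characterized by matrix inequalities for a single vehicle. One rational ZF multiplier, one scalar noise multiplier and finitely many quadratic forms lose nothing. A single quadratic form suffices for time-invariant vehicles but can fail completely for LPV vehicles.

Exactness refers to the class covered by the main theorem of DMW, namely all $N$ and all $f\in\mathcal S(m,L)$. For a fixed network size, for formation potentials alone, or for state-dependent schedules, we have proved only sufficiency. We give no a priori bounds on $\nu$, $K$ or the size of a worst-case network. We also do not settle whether (c) implies (a) when $\delta=0$. These questions, and controller synthesis based on (7), are left for future work.

## Appendix: Parameterization of the Multipliers

As in DMW, $A_\nu\in\mathbb R^{\nu\times\nu}$ has $-1$ on the diagonal, $1$ on the first subdiagonal and zeros elsewhere, and $B_\nu$ is the first unit vector. Then

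$$
\varphi_i(s)=e^{-s}\sum_{k=0}^{\nu-1}(P_i)_{k+1}\frac{s^k}{k!},
$$

so every polynomial multiplied by $e^{-s}$ occurs for some $\nu$.

A polynomial is nonnegative on $[0,\infty)$ exactly when it has the form $S_0(s)+sS_1(s)$ with sums of squares $S_0,S_1$. Thus $\varphi_i\ge0$ is equivalent to the polynomial identity

$$
e^s\varphi_i(s)=\pi(s)^T(Y_i+sZ_i)\pi(s),\qquad\pi(s)=(1,s,\dots,s^{\nu-1})^T,
$$

for some $Y_i,Z_i\succeq0$. The two constraints in (3) are

$$
H+P_1A_\nu^{-1}B_\nu+P_3(A_\nu^\alpha)^{-1}B_\nu\ge0,\qquad
H+P_1(A_\nu^\alpha)^{-1}B_\nu+P_3A_\nu^{-1}B_\nu\ge0 .
$$

For fixed $\alpha$ and $\nu$, the set $\mathbb P_\alpha^\nu$ is therefore described by finitely many LMIs and linear equations.
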